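# Detecting Causal Relations Is Undecidable: Gaussian Distributions and Limits of Nonlinear Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a distribution over measured variables show that X causes Y, whatever unmeasured variables may be acting? Say that an acyclic causal graph explains a distribution if it entails exactly the right conditional independences and, with unrestricted mechanisms, reproduces the distribution to any desired accuracy in total variation. I prove that no algorithm decides whether X causes Y in every explanation. This holds even when the distribution is generated by a given faithful linear Gaussian model with rational coefficients in which X does cause Y. For this notion of explanation, no effective system of rules for detecting causes is both sound and complete. The proof shows that the covariance matrices explained by certain graphs with ordinary, classical latent variables encode quantum correlations. It then applies the theorem MIP* = RE.

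## 1 Introduction

An investigator who cannot experiment would like to know whether X causes Y without having to assume that all common causes were recorded. Spirtes (1991), building on Verma and Pearl (1990), gave one sufficient condition for answering yes and another for answering no, and asked whether the former could be strengthened. This work led to the FCI algorithm (Spirtes, Glymour and Scheines 1993) and to its complete orientation rules (Zhang 2008).

That completeness is relative to the conditional independences. A distribution contains more information, because latent-variable models also obey other equalities and inequalities. A graph with the right independences may therefore be unable to produce the data. The natural goal is a necessary and sufficient condition that uses the whole distribution.

For variables with finitely many values the goal is attainable in principle. Compatibility with a graph is decidable (Rosset, Gisin and Wolfe 2018), and there is a convergent hierarchy of tests (Navascués and Wolfe 2020). See Ansanelli, Wolfe and Spekkens (2025) and Sachs et al. (2026) for recent work on the resulting constraints. For Gaussian data, compatibility is a semidefinite condition when no measured variable causes another, even if the mechanisms are nonlinear (Drton and Yu 2010; Kela et al. 2020).

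I will prove in Theorem 1 that for Gaussian data and general graphs the goal is unattainable, provided that a graph is ruled out only when it cannot come arbitrarily close to the distribution. Conditional independence implication is known to be undecidable (Kühne and Yashfe 2022; Li 2023), but that problem quantifies over all distributions. Here a single distribution is given by its covariance matrix.

Theorem 1 follows from two other results. Theorem 2 shows that, for a certain family of distributions, every explanation in which X does not cause Y yields a quantum strategy for a two-player game. Theorem 3 converts a quantum strategy into an explanation in which Y causes X. The proofs are in the Appendix.

## 2 Results

A **causal graph** is a directed acyclic graph over measured variables **O** and finitely many latent variables. The latent variables have no parents, and each measured variable has a private latent parent. This normal form loses no generality (Evans 2016). U is a **cause** of V if there is a directed path from U to V. I write U ↔ V if U and V share a latent parent. Two causal graphs are **equivalent** if they have the same d-separations among the members of **O**.

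A **model** makes the latent variables independent, with values in standard Borel spaces, and makes each measured variable a measurable real function of its parents. The graph **generates** the resulting distribution over **O**. All distances between distributions are in total variation.

A graph G **explains** a distribution P if:

1. P is faithful to G, meaning that its conditional independences are exactly the d-separations of G over **O**; and
2. G generates distributions arbitrarily close to P.

For finite-valued variables, with fixed sets of values, the second condition is the same as exact generation. In general it implies that at no sample size does a test of G have power against P greater than its level.

P **establishes that X causes Y** if P has an explanation and X is a cause of Y in all of its explanations.

**Theorem 1:** From a Turing machine one can compute a rational η > 0, two equivalent causal graphs G₁ and G₀⁺, and a finite list of linear Gaussian models for G₁ with rational coefficients. X causes Y in G₁, and Y causes X in G₀⁺. Each listed model generates a nonsingular distribution faithful to G₁. Moreover:

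(a) If the machine halts, then G₀⁺ explains one of the listed distributions.

(b) If it does not halt, then each listed distribution is at distance at least η/2 from everything generated by a graph equivalent to G₁ in which X does not cause Y.

**Corollary 1:** It is undecidable whether a Gaussian distribution with rational covariance matrix establishes that X causes Y. This remains so when one is given a faithful linear model that generates it and in which X causes Y. The instances that establish causation are not recursively enumerable, so no effective proof system derives all and only those instances.

**Corollary 2:** For Gaussian distributions with rational covariance matrix, it is undecidable whether Y fails to cause X in every explanation. It is also undecidable whether a given causal graph explains the distribution.

The remainder of this section describes the reduction.

### Games

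A **game** has disjoint finite question sets for Alice and Bob, answers 1, …, r with r ≥ 2, a rational distribution over pairs of questions, and a rule saying which answers win.

A **strategy** consists of a unit vector ψ in a tensor product of two Hilbert spaces and a measurement (P_{x,a})_a for each question x. Alice's measurements act on the first factor and Bob's on the second. Answers a, b to questions x, y have probability ⟨P_{x,a}ψ, P_{y,b}ψ⟩.

The **value** of the game is the supremum of the winning probabilities. It is the same for general measurements on arbitrary Hilbert spaces as for projective measurements in finite dimension. It is also unchanged if the spaces are required to be real (McKague, Mosca and Gisin 2009).

**MIP\* = RE** (Ji et al. 2020): From a Turing machine one can compute a game whose value is 1 if the machine halts and at most 1/2 otherwise.

Let x and x′ range over the questions of both players. Let 𝔸 be the affine space of symmetric matrices Γ, indexed by question-answer pairs, such that

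- Γ(xa, xb) = 0 for a ≠ b,
- Σ_b Γ(xa, x′b) = Γ(xa, xa), and
- Σ_a Γ(xa, xa) = 1.

Call Γ ∈ 𝔸 **admissible** if it is positive semidefinite. It is then the Gram matrix of vectors v_{x,a} that are orthogonal for each fixed x, and whose sum over a is a unit vector that does not depend on x. In particular its entries lie in [−1, 1].

Call Γ **quantum** if one can take v_{x,a} = P_{x,a}ψ for a real, finite-dimensional, projective strategy. Let win(Γ) be the winning probability calculated from the entries Γ(xa, yb).

### Two equivalent graphs

A **test** is a question-answer pair t = (x, a). It has three **messengers** H_t¹, H_t², H_t³ and r **outputs** W_{t,1}, …, W_{t,r}. These are divided into two camps:

- The **first camp** is {H_t¹, H_t³, W_{t,a}}.
- The **second camp** is {H_t²} together with the W_{t,b} for b ≠ a.

The variables of a test belong to the side of the player who is asked x.

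There are three **relays** R_A, R_B, R_C. For each output W there are two further variables S_W and N_W, forming sets **S** and **N**. The last two measured variables are X and Y. Put **D** = {X, Y} ∪ **S** ∪ **N**.

The graphs G₀ and G₁ have the following edges in common.

1. H_t¹ → H_t² → H_t³, and each messenger of t is a parent of each output of t.
2. R_A is a parent of Alice's outputs, R_B of Bob's outputs, and R_C of every member of **D**.
3. Two variables on the same side are joined by ↔, unless they are in opposite camps of one test. Outputs on different sides are also joined by ↔.
4. The relays are joined to one another by ↔. R_B and R_C are joined by ↔ to all of Alice's side, and R_A and R_C to all of Bob's side.
5. Every member of **D** is joined by ↔ to R_A, R_B and every output.

They differ only inside **D**. An arrow between sets stands for all arrows between their members.

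| Graph | Directed edges in **D** | Pairs joined by ↔ in **D** |
|---|---|---|
| G₀ | Y → X → **S** → **N** | all pairs in **S**, and all pairs in **N** |
| G₁ | **S** → X → Y | all pairs in **S** ∪ **N** |

Each graph has one latent variable for every nonempty set whose members are pairwise joined by ↔, and that set is its set of children. Lemma 3 shows that G₀ and G₁ are equivalent.

### The distributions

Let Γ be admissible, and let z be a centered Gaussian vector with covariance Γ. For the output W = W_{(x,a),b}, put y_W = z_{x,b}. Let m be the number of outputs, and let ξ be a centered Gaussian vector, independent of y, with covariance mI − Cov(y). This matrix is diagonally dominant.

Let K be the covariance matrix of

S_W = y_W,  N_W = ξ_W,  W = y_W + ξ_W,

with all other measured variables equal to zero. Let P_{Γ,δ} be the centered Gaussian distribution with covariance K + δI.

**Theorem 2:** From a game one can compute rationals δ, η > 0 with the following property. Let Γ be admissible, and let G be a graph equivalent to G₀ in which X does not cause Y. If G generates a distribution within η of P_{Γ,δ}, then the value of the game is at least win(Γ) − 1/10.

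**Theorem 3:** From a game one can compute a graph G₀⁺ that is equivalent to G₀ and has the same causal relations among measured variables. From a rational admissible Γ and rationals δ, η > 0, one can then compute a linear Gaussian model for G₁, with rational coefficients, whose distribution P has these properties:

(a) P is nonsingular, faithful to G₁, and within η/2 of P_{Γ,δ}.

(b) If Γ is quantum, then G₀⁺ explains P.

Informally, averaging over what one camp knows, while holding fixed what the messengers have announced, is an orthogonal projection. Alice's projections commute with Bob's, but need not commute with each other. If X does not cause Y, then **S** and **N** are unconfounded. This forces the signals y_W to be eigenvectors of the projections, as in a quantum strategy. If X causes Y, then **S** and **N** may be confounded, and the restriction disappears.

## 3 Can Theorem 1 Be Strengthened?

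Corollary 1 does not extend to finite-valued variables, by the decidability result cited in Section 1.

Nor does it hold if only linear Gaussian explanations are allowed. A set of k measured variables needs at most k scalar latent parents with exactly that set of children. Hence finitely many graphs suffice, the closure of each set of covariance matrices is semialgebraic, and Tarski's procedure decides the question. This contrast has a consequence.

**Corollary 3:** (a) Some Gaussian distribution establishes that X causes Y, although its conditional independences are those of a graph in which Y causes X.

(b) Some Gaussian distribution has linear Gaussian explanations, in all of which X causes Y, and also a nonlinear explanation in which Y causes X.

Theorem 1 has three limitations.

- The number of variables grows with the machine.
- The mechanisms in part (a) are very irregular, so the theorem says nothing about explanations with a fixed bound on smoothness.
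- Part (a) gives arbitrarily accurate generation and not exact generation. I do not know whether the problem remains undecidable when an explanation must generate the Gaussian distribution exactly.

## 4 Appendix

I use the following standard facts. Every vertex counts as its own ancestor.

A and B are d-connected given **Z** if and only if they are joined by a walk whose non-colliders are outside **Z** and whose colliders are ancestors of {A, B} ∪ **Z**. Every vertex on such a walk is an ancestor of {A, B} ∪ **Z**. One may equivalently require all colliders to be in **Z**. In every model, d-separation implies conditional independence.

Two measured variables are **inseparable** if no set of other measured variables d-separates them. This happens if and only if they are joined by an **inducing path**. On such a path every measured interior vertex is a collider, and every collider is an ancestor of an endpoint (Verma and Pearl 1990; Spirtes, Glymour and Scheines 1993). If B is not an ancestor of A, every inducing path between them is into B.

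The **maximal ancestral graph** M of a causal graph has one edge for each inseparable pair. The edge is U → V if U is an ancestor of V, and U ↔ V if neither is an ancestor of the other. Suppose a nonsingular Gaussian distribution with covariance Σ satisfies the d-separations of the causal graph. Then

Σ = (I − B)⁻¹ Ω (I − B)⁻ᵀ,  (1)

where the rows of B are the coefficients of the regressions on parents in M, and the off-diagonal support of Ω lies in the ↔ edges of M (Richardson and Spirtes 2002, Section 8).

### Graphical lemmas

**Lemma 1:** Let **T**, **Z** and {V} be disjoint sets of measured variables, with V d-separated from **T** given **Z**. Let U be a latent variable that is d-connected to some member of **T** given **Z**.

(a) No directed path from U to V avoids **Z**.

(b) Suppose B ∈ **Z** is inseparable from V and is not an ancestor of V. Then no directed path from U meets **Z** for the first time at B.

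**Proof.** Take a connecting walk from **T** to U. In (a), append the directed path. In (b), append the directed path up to B and then an inducing path from B to V. The inducing path is into B, so B is a collider. In both cases the resulting walk connects **T** to V given **Z**, a contradiction. ∎

Let M be the maximal ancestral graph of G₀. Form G₀⁺ from G₀ by adding the directed edges of M, and a latent parent for each ↔ edge of M.

**Lemma 2:** G₀⁺ is equivalent to G₀ and has the same causal relations among measured variables.

**Proof.** The second claim is immediate, and adding edges cannot destroy a d-connection.

Take a walk in G₀⁺ that connects A and B given **Z**. A passage through a new latent variable that returns to the same child can use the child's private latent parent instead. Replace each other passage through a new latent variable by an inducing path of G₀. This path is into both of its ends.

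Replace each new edge U → V by an inducing path of G₀, which is into V. This may turn U into a collider. That is harmless, since U is an ancestor of {A, B} ∪ **Z**. The colliders on the inserted paths are also such ancestors. The result is a connecting walk in G₀. ∎

**Lemma 3:** G₀ and G₁ are equivalent.

**Proof.** Regard a passage through a latent variable as a single ↔ edge, and use walks whose colliders are in **Z**.

First consider walks that stay in **D**. The two graphs have the same adjacencies there. In both graphs:

- X is separated from a member of **N** exactly when **S** ⊆ **Z**.
- Y is separated from a member of **S** exactly when X ∈ **Z**.
- Y is separated from a member of **N** exactly when one of these two conditions holds.

Now consider a connecting walk that does not stay in **D**. Every edge between **D** and its complement has an arrowhead in **D**, and all members of **D** have the same such edges. A maximal stretch of the walk inside **D** that is entered and left by such edges therefore contains a collider, which is in **Z**. Replace the stretch by that single vertex. Replace an initial or final stretch inside **D** by the endpoint of the walk. The new walk is connecting and uses only edges common to the two graphs. ∎

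Write **H**_A and **H**_B for the messengers on the two sides, and **H**_t for those of test t. For a test of Alice, put **Z**_t = **H**_t ∪ {R_A}. Let **T**_t be the set of outputs in the second camp of t.

**Lemma 4:** The following hold in every graph equivalent to G₀. So do the statements obtained by exchanging Alice and Bob.

(a) No member of **H**_A has an ancestor in common with a member of **H**_B ∪ {R_A}.

(b) For a test t = (x, a) of Alice, **T**_t is d-separated from {W_{t,a}} ∪ **H**_B given **Z**_t.

(c) **N** is d-separated from {X} ∪ **H**_A ∪ **H**_B given **S** ∪ {R_C}.

(d) Y is d-separated from **S** given {X, R_C}.

(e) R_A and R_C are inseparable from each member of **H**_B, and are ancestors of none.

**Proof.** Statements (a) to (d) are d-separations, so it suffices to check them in G₀. Only the ancestors of the variables involved are relevant.

For (a), each of the two sets contains all of its measured ancestors, and no ↔ edge joins them.

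For (b), the relevant measured variables are those of test t, together with R_A and **H**_B. Among these, no ↔ edge leaves the second camp. All measured parents of its members are in **Z**_t, as is its only member with children, H_t². So every path that leaves the camp is blocked.

For (c), no ↔ edge leaves **N** among the relevant variables. Its members have no children, and their measured parents are **S** ∪ {R_C}. The same argument gives (d), since the members of **S** have no relevant children.

For (e), inseparability follows from the ↔ edges of G₀. In G₀ the relays R_A and R_B have a common ancestor. This is a d-connection given the empty set, so it holds in every equivalent graph. If R_A were an ancestor of a member of **H**_B, that member would share an ancestor with R_B, contrary to the exchanged form of (a). Similarly R_C shares an ancestor with a member of **H**_A, so by (a) it is not an ancestor of any member of **H**_B. ∎

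### From explanations to strategies

Independent latent variables give commuting conditional expectations. This is also the source of the semidefinite test of Kela et al. (2020). Here the conditioning includes measured messages, and only some of the projections commute.

**Proof of Theorem 2.** Let Q be the distribution generated by the given model for G. Let **L**_A and **L**_B be the sets of latent ancestors of **H**_A and **H**_B. They are disjoint by Lemma 4(a). Let **L**_0 consist of the other latent variables. The space of square-integrable functions of all latent variables is

L²(**L**_A) ⊗ L²(**L**_B) ⊗ L²(**L**_0).  (2)

An **averaging operator** on L²(**L**_0) integrates out some subset of **L**_0. These are finitely many commuting orthogonal projections.

*Step 1: a projection for each test.* Let t = (x, a) be a test of Alice. Let Λ_t be the set of latent variables d-connected to some member of **T**_t given **Z**_t.

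By Lemma 4(a) and (e), a directed path to a member of **H**_B avoids **Z**_t, and a directed path to R_A avoids **H**_t. Lemma 1, with Lemma 4(b) and (e), then shows that no member of Λ_t is an ancestor of R_A or of a member of **H**_B.

Let Π_t be conditional expectation given **H**_t and all latent variables outside Λ_t. The messengers **H**_t are functions of **L**_A, and Λ_t is disjoint from **L**_B. So in (2),

Π_t = (an orthogonal projection) ⊗ I ⊗ (an averaging operator).  (3)

R_A is a function of the latent variables outside Λ_t. Hence Π_t is also conditional expectation given these variables and **Z**_t.

By Lemma 1(a), W_{t,a} is a function of these same variables. By the definition of Λ_t, the set **T**_t is independent of the latent variables outside Λ_t given **Z**_t. So for every bounded φ,

Π_t φ(W_{t,a}) = φ(W_{t,a}),  and  Π_t φ(W_{t,b}) = E_Q[φ(W_{t,b}) | **Z**_t] for b ≠ a.  (4)

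Define Bob's projections symmetrically.

*Step 2: a projection that separates* **S** *from* **N**. Let S ∈ **S**. X is inseparable from both Y and S. If X were an ancestor of neither, two inducing paths into X would combine to contradict Lemma 4(d). By hypothesis X is not an ancestor of Y. So X is an ancestor of S, and S is not an ancestor of X.

Put **Z** = **S** ∪ {R_C}, and let Λ be the set of latent variables d-connected to some member of **N** given **Z**. Apply Lemma 1(b) with Lemma 4(c). Take V = X when B ∈ **S**, and take V ∈ **H**_B when B = R_C. It follows that no member of Λ is an ancestor of **Z**. Lemma 1(a) now gives Λ ⊆ **L**_0.

Let J integrate out Λ. By (3), J commutes with every Π_t. The variables in **Z** are functions of the latent variables outside Λ, and **N** is independent of those latent variables given **Z**. Hence

J φ(S_W) = φ(S_W),  and  J φ(N_W) = E_Q[φ(N_W) | **Z**].  (5)

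*Step 3: the constants.* Fix a rational ε > 0. Write V̄ for V clipped to the interval [−L, L]. Choose δ small, then L large, then η small, so that the following hold whenever Q is within η of P_{Γ,δ}.

(i) If a signed sum of at most 2r variables has variance zero under K, then the same sum of clipped variables has norm at most ε in L²(Q).

(ii) Inner products of clipped variables in L²(Q) are within ε of the corresponding entries of K.

(iii) If V is independent of a set **Z**′ under P_{Γ,δ}, then ‖E_Q[V̄ | **Z**′]‖ ≤ ε.

All diagonal entries of K are at most m. So Gaussian tail bounds give (i) and (ii), with computable constants that do not depend on Γ.

For (iii), take a version h of E_Q[V̄ | **Z**′] bounded by L. The expectation of V̄h under P_{Γ,δ} is zero. Therefore ‖h‖² = E_Q[V̄h] ≤ 2L²η.

Below, ≈ means equality up to ε times a constant computable from r.

*Step 4: the signals are approximate eigenvectors.* Under P_{Γ,δ}, each N_W is independent of **Z**, and each output of t is independent of **Z**_t. By (i), W̄ ≈ S̄_W + N̄_W. So (5) and (iii) give J W̄ ≈ S̄_W.

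For t = (x, a) and W = W_{t,b}, it follows that

Π_t S̄_W ≈ Π_t J W̄ = J Π_t W̄.

By (4) and (iii), this is ≈ S̄_W if b = a, and ≈ 0 otherwise.

Let u_{x,b} be S̄_W for W = W_{(x,b),b}. By (i), S̄_W ≈ u_{x,b} for every W of the form W_{(x,a),b}. Thus

Π_{(x,a)} u_{x,a} ≈ u_{x,a},  and  Π_{(x,a)} u_{x,b} ≈ 0 for b ≠ a.  (6)

By (i) and (ii), there is a unit vector u with u ≈ Σ_b u_{x,b} for every x.

*Step 5: the strategy.* For a < r put

F_{x,a} = Π_{(x,a)} (I − Π_{(x,a−1)}) ⋯ (I − Π_{(x,1)}),

and put F_{x,r} = (I − Π_{(x,r−1)}) ⋯ (I − Π_{(x,1)}).

For each x, the positive operators E_{x,a} = F_{x,a}ᵀ F_{x,a} sum to I, so they form a measurement. By (6), E_{x,a}u ≈ u_{x,a}. Hence, for a question x of Alice and a question y of Bob,

⟨E_{x,a}u, E_{y,b}u⟩ ≈ Γ(xa, yb).  (7)

Decompose L²(**L**_0) into the joint eigenspaces of the averaging operators. On each corresponding summand of (2), Alice's operators act only on the first factor and Bob's only on the second, by (3). So the left side of (7) is a convex combination of the answer probabilities of strategies. Its winning probability is at most the value of the game. Choose ε so that the error in the winning probability is at most 1/10. ∎

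### From strategies to explanations

I first let the measured variables pass finite messages to their children. The messages will be nearly independent of each other and of the Gaussian quantities to be produced. Lemma 7 then hides them in the variables themselves.

Masking by shared latent variables is used by Evans (2021). The use of public discussion to obtain secret outputs is in the spirit of Maurer (1993).

**Lemma 5:** Let λ = (λ₁, …, λ_p) have independent components. Let f(λ) and g(λ) be independent and finite-valued, with g(λ) uniform on a cyclic group. For each ε > 0 there are independent variables α₁, …, α_p, τ₁, …, τ_p, σ, with λ_i realized as a function of (α_i, τ_i), and a protocol with the following properties.

(a) One party knows the α_i and sends messages M¹ and M³. The other knows the τ_i and σ, and sends M². The messages are finite-valued and are sent in the order M¹, M², M³.

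(b) At the end, the first party knows f(λ) and the second knows g(λ).

(c) The joint law of (λ, M¹, M², M³) is within ε of the product of its four marginals.

**Proof.** Let α_i be uniform on ℤ_q, with q large. Let τ_i be a table of q independent copies of λ_i, and set λ_i = τ_i(α_i). Let σ be uniform on the range of g.

The first party sends M¹ = (α_i − α₁)_i. The second party forms the q candidates

λ(j) = (τ_i(j + α_i − α₁))_i,  j ∈ ℤ_q.

These are independent copies of λ, and the true value is λ(α₁). The list of candidates, α₁, M¹ and σ are mutually independent.

The second party sends

M² = (f(λ(j)), g(λ(j)) + σ)_j.

The first party reads entry α₁, learns f(λ), and sends M³ = g(λ) + σ. The second party subtracts σ. This proves (a) and (b).

Since f and g are independent and g is uniform, M¹, M² and σ are mutually independent. Conditional on these three, the law of (f(λ), g(λ)) is the empirical distribution of q independent draws of the pair. Its expected distance from the true law of the pair tends to zero as q grows. Conditional also on the value of the pair, λ has its original conditional distribution.

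So (λ, M¹, M², σ) is arbitrarily close to a product. Replacing the uniform σ by g(λ) + σ preserves that product law, and (c) follows. ∎

In Lemma 6, each messenger and each relay is assigned a finite-valued **message**. Each output and each member of **S** is assigned a real **signal**. All of these must be functions of the variable's latent parents in G₀ and of the messages of its measured parents in G₀.

Let ŷ be the vector of signals, indexed by **O**, with zeros elsewhere. Let y* be the Gaussian vector that has y_W in coordinates W and S_W, and zeros elsewhere.

**Lemma 6:** Let Γ be quantum, and let ζ be a nonsingular Gaussian vector independent of everything else. The messages and signals can be chosen so that the joint law of the messages and ŷ + ζ is arbitrarily close to the product of the marginal laws of the messages and the law of y* + ζ.

**Proof.** Write the state of the strategy as a real d × d matrix Ψ, with the Frobenius inner product. Then v_{x,a} = P_{x,a}Ψ for Alice, and v_{y,b} = ΨP_{y,b} for Bob. For W = W_{(x,a),b}, put v_W = v_{x,b}.

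*Step 1: ideal signals.* For j = 1, …, n take the following, all independent:

- k × d standard Gaussian matrices A_j and B_j,
- a uniformly distributed k × k orthogonal matrix O_j, and
- a uniform sign c_j.

Define

B′_j = c_j O_j B_j,  A′_j = c_j O_jᵀ A_j,  C_j = k^{−1/2} A_jᵀ O_j B_j,

y°_W = n^{−1/2} Σ_j c_j ⟨v_W, C_j⟩.

Let y° have y°_W in coordinates W and S_W, and zeros elsewhere. For an orthogonal projection P,

c_j ⟨PΨ, C_j⟩ = k^{−1/2} ⟨Ψ, (A_jP)ᵀ B′_j⟩,
c_j ⟨ΨP, C_j⟩ = k^{−1/2} ⟨Ψ, (A′_j)ᵀ (B_jP)⟩.  (8)

Conditional on O and c, the arrays A′ and B′ are independent standard Gaussians. So A′, B′, O and c are mutually independent. Also

C_j = k^{−1/2} (A′_j)ᵀ O_jᵀ B′_j,

so c is independent of (A′, B′, C).

As k → ∞, the matrices (A′_j)ᵀA′_j / k and (B′_j)ᵀB′_j / k tend to the identity. A fixed d × d corner of √k O_j tends in law to a standard Gaussian matrix (Diaconis, Eaton and Lauritzen 1992). By orthogonal invariance, the conditional law of C given (A′, B′) converges weakly, in probability, to that of n independent standard Gaussian matrices.

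*Step 2: the relay messages.* Fix ε > 0, and suppose first that C has this limiting law. Conditional on C, the vector y° is a sum with independent random signs. By the law of large numbers and the Lindeberg theorem, its conditional law almost surely converges weakly to that of y* as n → ∞. Adding ζ turns weak convergence into convergence in total variation. Fix n so that the expected distance is less than ε.

Next fix a finite rounding Ĉ of C whose cells have null boundaries. Take it fine enough that using Ĉ in place of C changes y° by less than ε, with probability greater than 1 − ε.

Away from the cell boundaries, the conditional law of (Ĉ, y° + ζ) given C depends continuously on C in total variation. So by Step 1, for large k, the joint law of

(A′, B′, Ĉ, y° + ζ)

is within 2ε of the product of the laws of A′, B′, Ĉ and y* + ζ. The rounding bound also holds for large k. Fix such a k.

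The messages of R_A and R_B are fine finite roundings of B′ and A′ respectively. The message of R_C is Ĉ.

The array O is given to the three relays, and c is given to R_A, R_B and **S**. Each of these two sets has a common latent parent in G₀. Each S_W computes its signal from c and Ĉ.

*Step 3: the tests.* For a test t = (x, a) of Alice, the arrays (A_jP_{x,a})_j and (A_j(I − P_{x,a}))_j are independent Gaussians. Let f_t and g_t be fine finite roundings of them. Use cells of equal probability for g_t.

Enumerate Alice's tests as t₁, …, t_ℓ, and let λ⁽⁰⁾ be the single variable A. At stage i, apply Lemma 5 to λ⁽ⁱ⁻¹⁾ and the functions f_{t_i}, g_{t_i}. Let λ⁽ⁱ⁾ be the resulting list of α's and τ's.

The members of λ⁽ℓ⁾ are independent, and are naturally labelled by words of length ℓ in the letters α and τ. Give the member with a particular word to the following variables:

- R_B and R_C;
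- for each i, the first camp of t_i if the ith letter is α, and the second camp of t_i otherwise.

These recipients are pairwise joined by ↔, so they have a common latent parent. Give the variable σ of stage i to the second camp of t_i.

The two camps of t_i can now reconstruct the α's and the τ's of stage i, respectively. The three messengers send the three messages of Lemma 5. The output in the first camp learns f_{t_i}, and the outputs in the second camp learn g_{t_i}.

For b ≠ a we have (I − P_{x,a})P_{x,b} = P_{x,b}. So every output W_{(x,a),b} knows (A_jP_{x,b})_j approximately. It also receives a rounding of B′ from R_A. By (8) it can compute a signal that approximates y°_W.

Treat B and Bob's tests in the same way. Then R_B knows A, R_A knows B, and R_C knows both, as their messages require.

*Step 4: the joint law.* Choose the remaining roundings so that ‖ŷ − y°‖ ≤ 2ε with probability at least 1 − 2ε. Because ζ is independent and nonsingular, replacing y° + ζ by ŷ + ζ changes the joint law in Step 2 by O(ε). The constant depends only on the covariance of ζ.

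Finally apply Lemma 5(c) from the last stage back to the first. The messages of the stages before i are functions of λ⁽ⁱ⁻¹⁾ and of their own independent σ's. It follows that the messengers' messages are arbitrarily close to being mutually independent and jointly independent of (A, B, O, c). The relay messages and ŷ are functions of (A, B, O, c), so the lemma follows. ∎

The next lemma hides messages in the fine digits of continuous variables. Related devices appear in Shah and Peters (2020) and Gunsilius (2021).

**Lemma 7:** Let B be strictly lower triangular. Let e be a centered Gaussian vector with nonsingular covariance Ω. Let M₁, M₂, … be finite-valued, independent of each other and of e.

Partition ℝ into cells of length h. For each i, divide every cell into subintervals whose relative lengths are the probabilities of the values of M_i. Recursively choose V_i uniformly from the subinterval for M_i in the cell that contains Σ_j B_{ij}V_j + e_i.

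Then M_i is a function of V_i. As h → 0, the law of V converges in total variation to the centered Gaussian with covariance (I − B)⁻¹ Ω (I − B)⁻ᵀ.

**Proof.** The subinterval containing V_i identifies M_i. Conditional on e and the earlier variables, V_i is uniform on its whole cell. So the density of V at v is the average of the density of e over a cube of side h that contains (I − B)v. This converges pointwise to the required density, and Scheffé's lemma applies. ∎

**Proof of Theorem 3.** The first claim is Lemma 2.

*Step 1: G₁ generates P_{Γ,δ} linearly.* The vector y + ξ has covariance mI. So the component y_W + ξ_W can be a multiple of the latent parent of {W} ∪ **S** ∪ **N**.

The pair (y, ξ) is a linear function of y + ξ plus an independent Gaussian residual. By a Cholesky decomposition, the residual can be supplied by latent parents of subsets of **S** ∪ **N**. The private latent parents supply δI.

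*Step 2: choice of P.* Let Σ be the covariance of a nonsingular linear Gaussian model for G₁. By Lemma 3 it has a representation (1) with respect to the maximal ancestral graph M of G₀. The matrices B and Ω depend continuously on Σ.

Under P_{Γ,δ}, each variable is uncorrelated with its other measured ancestors in G₀. So at that distribution B = 0 and Ω − K = δI.

The unfaithful coefficients for G₁ form a set of measure zero contained in a proper algebraic set (Spirtes, Glymour and Scheines 1993). Hence there are rational coefficients for which:

- the distribution P is nonsingular and faithful;
- Pinsker's inequality certifies that its distance from P_{Γ,δ} is less than η/2; and
- Ω − K has positive diagonal and is strictly diagonally dominant.

These conditions can be verified effectively, so a search finds such coefficients. The search does not depend on whether Γ is quantum. This proves (a).

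*Step 3: the nonlinear explanation.* Suppose Γ is quantum. A symmetric diagonally dominant matrix with nonnegative diagonal is a sum of positive semidefinite matrices of rank one. Each is supported on a single index, or on a pair of indices with a nonzero entry.

Apply this to Cov(ξ). Its entry is zero for two outputs in opposite camps of one test. For any other outputs W and W′, the set {W, W′, N_W, N_{W′}} has a common latent parent in G₀. So G₀ can supply a vector ξ* that has ξ_W in coordinates W and N_W, and zeros elsewhere.

Apply it also to Ω − K. The nonzero off-diagonal entries of K lie on ↔ edges of G₀ whose ends are not ancestors of each other, and these are ↔ edges of M. So the latent variables of G₀⁺ can supply an independent Gaussian vector ζ with the nonsingular covariance Ω − K.

Take messages and signals from Lemma 6, independently of ξ* and ζ. Give constant messages to the remaining variables. Put

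e = ŷ + ξ* + ζ.

The vector y* + ξ* has covariance K. So the joint law of the messages and e is arbitrarily close to the law assumed in Lemma 7.

Carry out the construction of Lemma 7 in a topological order of G₀⁺. Each variable decodes its parents' messages from their values. It then computes its own message and its own coordinate of e, and uses private randomness for the final uniform choice. This is a model for G₀⁺.

The law of the measured variables is the image of the law of the messages and e under a Markov kernel, and a Markov kernel does not increase distance. By Lemma 7 and (1), this law can be made arbitrarily close to P. By Lemmas 2 and 3, P is faithful to G₀⁺. This proves (b). ∎

### The reduction

**Lemma 8:** From a game one can compute a finite set of rational admissible matrices, each with win(Γ) ≥ 9/10, that contains a quantum matrix if the value of the game is 1.

**Proof.** Direct sums of strategies show that the quantum matrices form a convex set.

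An assignment s of answers to all questions gives the quantum matrix Γ_s(xa, x′b) = 1[s_x = a, s_{x′} = b]. A member of 𝔸 is determined by its entries Γ(xa, xa) and Γ(xa, x′b), for a, b < r and unordered pairs x ≠ x′. The corresponding functions of s, together with the constant function, are linearly independent. So the Γ_s affinely span 𝔸. Their convex hull is a rational polytope, and it contains a ball 𝔹 of 𝔸 with computable radius ρ > 0.

If the value is 1, there is a quantum Γ* with win(Γ*) ≥ 0.95. Every member of 0.95Γ* + 0.05𝔹 is then quantum, and has winning probability at least 0.95² > 0.9.

Take a rational grid in 𝔸 that meets every ball of radius ρ/20. Keep the finitely many grid points that are admissible and have win(Γ) ≥ 9/10. ∎

**Proof of Theorem 1.** Compute the game given by MIP* = RE, the numbers δ and η of Theorem 2, and the matrices of Lemma 8. For each matrix, list the model given by Theorem 3. By construction X causes Y in G₁, and Y causes X in G₀⁺. These graphs are equivalent by Lemmas 2 and 3.

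If the machine halts, one of the matrices is quantum, and Theorem 3(b) gives (a).

Suppose the machine does not halt and (b) fails for the model obtained from Γ. Then a graph equivalent to G₀, in which X does not cause Y, generates a distribution within η of P_{Γ,δ}. By Theorem 2 the value of the game is at least 8/10. But it is at most 1/2. ∎

**Proof of Corollaries 1 and 2.** G₁ explains every listed distribution. By Theorem 1 and acyclicity, each of the following is equivalent to the machine's not halting:

- Every listed distribution establishes that X causes Y.
- Y fails to cause X in every explanation of every listed distribution.
- G₀⁺ explains none of the listed distributions.

The list is finite and computable, and the set of machines that do not halt is not recursively enumerable. ∎

**Proof of Corollary 3.** Some machine that does not halt has a nonempty list, since otherwise halting would be decidable. Any distribution on that list satisfies (a).

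Suppose (b) were false. Then the list of every halting machine would contain a distribution with a linear Gaussian explanation in which X does not cause Y. By Theorem 1(b), the list of a machine that does not halt contains no such distribution. The existence of such an explanation is decidable, as noted in Section 3. So halting would be decidable. ∎

## References

Ansanelli, M. M., Wolfe, E. and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

Diaconis, P., Eaton, M. and Lauritzen, S. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics* 19.

Drton, M. and Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications* 31.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.

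Evans, R. J. (2021). Dependency in DAG models with hidden variables. *Proceedings of UAI*.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.

Ji, Z., Natarajan, A., Vidick, T., Wright, J. and Yuen, H. (2020). MIP* = RE. arXiv:2001.04383.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory* 66.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69.

Maurer, U. (1993). Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory* 39.

McKague, M., Mosca, M. and Gisin, N. (2009). Simulating quantum systems using real Hilbert spaces. *Physical Review Letters* 102.

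Navascués, M. and Wolfe, E. (2020). The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference* 8.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18.

Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Spirtes, P. (1991). Detecting causal relations in the presence of unmeasured variables. *Proceedings of UAI*. arXiv:1303.5754.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

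Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of UAI*.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
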